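# Sharp convergence limits for memoryless quasi-Newton methods based on weak secant relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim and Leong proposed two memoryless quasi-Newton methods with Armijo backtracking, QNWS1 and QNWS2, and stated a convergence theorem for each. This article determines how far these theorems can be taken for functions whose Hessian lies between $mI$ and $MI$. For small $m$ and large $M/m$, the worst-case number of QNWS1 iterations needed to reach a small relative error $\varepsilon$ is of exact order $(M/m^2)\ln(1/\varepsilon)$. When $M=1$, this is quadratic in the condition number, whereas the bound for steepest descent is linear. The lower bound holds in two variables and for every deterministic scaling rule with values in $(0,1]$. The convergence theorem for QNWS2 is false as stated. For an Armijo constant of at most $1/2$, we prove that the method converges on the whole class if and only if $M$ is below an explicit threshold $M_*(m)$, which is infinite exactly when $m\ge 3-2\sqrt2$. At or above the threshold, the iterates can converge to a nonstationary point although every updating matrix is positive definite and every unit step is accepted.

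**Keywords:** Memoryless quasi-Newton methods; Weak secant relations; Armijo line search; Worst-case complexity; Counterexamples

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable and $mI\preceq\nabla^2f\preceq MI$ with $m>0$. Write $\kappa=M/m$, $g_k=\nabla f(x_k)$, and $f^*=\min f$. A quasi-Newton-type method takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k. \tag{1.2}$$

Here $\alpha_k$ is found by backtracking until the condition of Armijo [1],

$$f(x_k+\alpha_kd_k)\le f(x_k)+c_1\alpha_kg_k^Td_k, \tag{1.3}$$

is met, where $c_1\in(0,1)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the classical requirement on the matrices is $H_{k+1}y_k=s_k$. Two scalar consequences of it are

$$y_k^TH_{k+1}y_k=y_k^Ts_k\qquad\text{and}\qquad s_k^TH_{k+1}y_k=s_k^Ts_k. \tag{1.4}$$

The first is the weak secant relation of Dennis and Wolkowicz [8]. Lim and Leong [11] imposed each relation on a least-change correction of $\theta_kI$, with $\theta_k$ capped at $1$, and obtained the methods QNWS1 and QNWS2. They reported good numerical performance and stated that both methods converge on strongly convex functions [11, Theorems 3.1 and 3.2]. They gave no rate, and suggested other choices of $\theta_k$ as a possible improvement.

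We prove two results that delimit this theory.

1. For small $m$ and large $\kappa$, the worst-case convergence factor of QNWS1 is one minus a quantity of order $m^2/M$. No deterministic choice of $\theta_k\in(0,1]$ based on the iterates, their function values and their gradients improves this order (Theorem 3.1 and Corollary 3.1).
2. For $c_1\le1/2$, QNWS2 converges for all admissible $f$ and $x_0$ if and only if $M<M_*(m)$, with $M_*$ given by (2.6) (Theorem 3.2). Since $M_*(m)/m\to1$ as $m\to0$, it can fail at condition numbers arbitrarily close to $1$. Restarting upon loss of descent or of positive-definiteness does not enlarge the region of convergence.

The closest worst-case results concern other methods. De Klerk, Glineur and Taylor [7] found the exact rate of gradient descent with exact line search when an adversary may perturb each direction. In our setting the directions are dictated by an updating formula, and only the objective and the starting point can be chosen. Das Gupta et al. [6] computed worst cases for up to four iterations of nonlinear conjugate gradient methods. Rodomanov [15] proved an upper bound of order $\kappa^2$ for BFGS with backtracking. Yang and Yuan [16] determined the sharp asymptotic rate of the Barzilai–Borwein method [3], whose directions both methods use when the cap on $\theta_k$ is inactive. To our knowledge, no lower bound or counterexample has been published for the methods of [11].

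Designing an orbit and then fitting a function to it is the approach of Powell [14] and Dai [5] for nonconvex problems; see also Diao [9], and Liu et al. [12] for the DFP method. Asl and Overton [2] showed that scaled memoryless BFGS can fail on a nonsmooth convex function. All our examples are infinitely differentiable and strongly convex. We also borrow the resisting oracle of Nemirovski and Yudin [13], and the use of squared distance functions in hard instances, as in Drori [10].

Section 2 recalls the updates and derives the threshold. Section 3 proves the two theorems, and Sect. 4 gives examples that can be checked by hand.

## 2 The weak secant updates and their eigenvalues

Let $\rho_k=s_k^Ty_k/y_k^Ty_k$. The first update of [11] is

$$H_{k+1}=\theta_kI+(\rho_k-\theta_k)\frac{y_ky_k^T}{y_k^Ty_k}, \tag{2.1}$$

with $\theta_k=\min(1,\rho_k)$. It has the eigenvalue $\rho_k$ along $y_k$ and the eigenvalue $\theta_k$ on the orthogonal complement. We shall also allow a general *scaling rule*, meaning any deterministic map from the data $(x_i,f(x_i),g_i)_{i\le k+1}$ to a number $\theta_k>0$. No continuity of the rule is assumed.

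The second update is

$$H_{k+1}=\theta_kI+\frac{s_k^Ts_k-\theta_ks_k^Ty_k}{s_k^Ts_k\,y_k^Ty_k+(s_k^Ty_k)^2}\left(s_ky_k^T+y_ks_k^T\right),\qquad\theta_k=\min\left(1,\frac{s_k^Ts_k}{s_k^Ty_k}\right). \tag{2.2}$$

**Algorithm 2.1** (QNWS1 and QNWS2)

Step 1. *Choose $x_0$ and $c_1,\tau\in(0,1)$. Put $H_0=I$ and $k=0$.*

Step 2. *Stop if $g_k=0$. Otherwise take the step (1.2), where $\alpha_k$ is the first of $1,\tau,\tau^2,\dots$ that satisfies (1.3).*

Step 3. *Define $H_{k+1}$ by (2.1) for QNWS1, or by (2.2) for QNWS2. Increase $k$ and go to Step 2.*

As in the convergence theorems of [11], we impose no iteration limit and no minimum step length.

Drop the subscripts and put $a=s^Ty/\|s\|^2$ and $r=\|y\|/\|s\|$. We have $y=\overline Gs$, where $\overline G$ is the average Hessian along the step, and $(\overline G-mI)(MI-\overline G)\succeq0$. Hence

$$a,\ r,\ \rho^{-1}\in[m,M],\qquad a\ge\frac{r^2+mM}{m+M}. \tag{2.3}$$

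The last inequality is an equality when $n=2$ and $\overline G$ has the eigenvalues $m$ and $M$.

If $a\ge1$, then (2.2) equals $a^{-1}I$. If $a<1$, it equals

$$I+\frac{r(1-a)}{r^2+a^2}\left(\hat s\hat y^T+\hat y\hat s^T\right),\qquad \hat s=\frac{s}{\|s\|},\quad\hat y=\frac y{\|y\|}.$$

The eigenvalues of this matrix lie in $[\lambda,1+2/m]$, where

$$\lambda=1-\frac{(1-a)(r-a)}{r^2+a^2}=\frac{(1+r)\,(a-\varphi(r))}{r^2+a^2},\qquad\varphi(r)=\frac{r(1-r)}{1+r}. \tag{2.4}$$

When $s$ and $y$ are not parallel, $\hat y-\hat s$ is an eigenvector with eigenvalue $\lambda<1$. Thus the inequality $H_{k+1}\succeq I$ used in [11, (3.26)] does not hold in general.

By (2.3) and (2.4), positive-definiteness is governed by the sign of

$$D_M(r)=\frac{r^2+mM}{m+M}-\varphi(r). \tag{2.5}$$

This leads us to define

$$M_*(m)=\inf\left\{\frac{r^2-m\varphi(r)}{\varphi(r)-m}\;:\;0<r<1,\ \varphi(r)>m\right\}, \tag{2.6}$$

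where the infimum of the empty set is $\infty$.

**Lemma 2.1** *The threshold $M_*=M_*(m)$ has the following properties.*

1. *$M_*=\infty$ if and only if $m\ge3-2\sqrt2$.*
2. *If $m\le M<M_*$, then $D_M>0$ on $[m,M]$.*
3. *If $M_*<\infty$, the infimum is attained at some $r_*$ with $m<r_*<\min(M_*,1/2)$. Moreover, $D_{M_*}\ge0$ on $[m,M_*]$, $D_{M_*}(r_*)=0$, and $D_M(r_*)<0$ for $M>M_*$.*
4. *$M_*(m)=m+(4+o(1))m^{3/2}$ as $m\to0$.*

*Proof* On $[0,1]$, the function $\varphi$ increases from $0$ to $3-2\sqrt2$, attained at $r=\sqrt2-1$, and then decreases to $0$. This gives part 1.

The quotient in (2.6) equals

$$m+(\varphi-m)+\frac{r^2-\varphi^2}{\varphi-m},\qquad\text{where}\quad r^2-\varphi^2=\frac{4r^3}{(1+r)^2}. \tag{2.7}$$

It exceeds $m$ and tends to infinity at both ends of the interval $\{\varphi>m\}$. If that interval is nonempty, a minimizer $r_*$ therefore exists. Of two points with the same value of $\varphi$, the smaller has the smaller quotient, so $r_*\le\sqrt2-1<1/2$.

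For positive $r\notin(m,M)$ we have $(r^2+mM)/(m+M)\ge r>\varphi(r)$. Thus $D_M(r)\le0$ forces $m<r<M$, and then $\varphi(r)\ge(r^2+mM)/(m+M)>m$. Parts 2 and 3 now follow from

$$(m+M)D_M(r)=r^2-m\varphi(r)-M(\varphi(r)-m).$$

Finally, (2.7), the arithmetic–geometric mean inequality and $r_*>m$ give $M_*-m\ge4m^{3/2}/(1+m)$. Taking $r=m+2m^{3/2}$ in (2.7) gives the matching upper bound. □

## 3 Convergence analysis

**Assumption 3.1** The function $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $0<m\le M$.

We denote this class by $\mathcal F_{m,M}$. Its members satisfy the hypotheses of [11]. Our examples have $n=2$. They extend to larger $n$ by adding $m/2$ times the squares of the other coordinates and starting those coordinates at zero.

The upper bounds use a standard estimate; compare Byrd and Nocedal [4].

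**Lemma 3.1** *Let $f\in\mathcal F_{m,M}$, and let $H_k$ be symmetric with eigenvalues in $[\lambda,\Lambda]$, where $\lambda>0$. Put $c_0=\min(1,2\tau(1-c_1))$. Then*

$$\alpha_k\ge c_0\min\left(1,\frac1{M\Lambda}\right),\qquad f(x_{k+1})-f^*\le(1-2c_1m\lambda\alpha_k)\,(f(x_k)-f^*).$$

*Proof* Since $\|d_k\|^2\le\Lambda g_k^TH_kg_k$, we have

$$f(x_k+\alpha d_k)\le f(x_k)-\alpha\left(1-\tfrac12\alpha M\Lambda\right)g_k^TH_kg_k.$$

So (1.3) holds whenever $\alpha\le2(1-c_1)/(M\Lambda)$, which proves the first claim. The second follows from (1.3) and $g_k^TH_kg_k\ge\lambda\|g_k\|^2\ge2m\lambda(f(x_k)-f^*)$. □

**Theorem 3.1** *For all $c_1,\tau\in(0,1)$ there is a constant $C=C(c_1,\tau)\ge4$ such that Algorithm 2.1 with the update (2.1) has the following properties.*

(a) *If $f\in\mathcal F_{m,M}$ and $\rho_k/\chi\le\theta_k\le\rho_k$ for all $k$, then*

$$f(x_k)-f^*\le\left(1-\frac1{C\kappa\chi}\right)^{k-1}(f(x_0)-f^*),\qquad k\ge1.$$

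(b) *Let $M\ge Cm$ and $0<m\Theta\le1/C$. For every scaling rule with values in $(0,\Theta]$ and every $N\ge2$, there are $f\in\mathcal F_{m,M}\cap C^\infty(\mathbb R^2)$ and $x_0$ such that*

$$\min\left\{\frac{f(x_k)-f^*}{f(x_0)-f^*},\ \frac{\|g_k\|}{\|g_0\|}\right\}\ge\frac1C\exp\left(-C\,\frac{m^2\Theta}{M}\,k\right),\qquad0\le k\le N. \tag{3.1}$$

*In addition, $\alpha_k\le C/\kappa$ for $2\le k\le N$.*

In the range of (b), the rule $\theta_k=\min(\Theta,\rho_k)$ satisfies (a) with $\chi=1/(m\Theta)$, so the two bounds match.

The function in (b) is nearly a multiple of $\|x\|^2$ inside a narrow cone, and has high curvature just outside it. The iterates stay inside, and only rejected trial points leave the cone. A long step crosses the cone, and a short step approaches its boundary. A small perturbation then tilts $y_k$ so that the next direction crosses the cone again. This is possible because the dominant eigenvector of (2.1) is $y_k$, whatever the direction of $s_k$.

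*Proof* (a) For $k\ge1$, apply Lemma 3.1 with $\lambda=\theta_{k-1}$ and $\Lambda=\rho_{k-1}\ge1/M$. This gives $\lambda\alpha_k\ge c_0/(M\chi)$. The initial step does not increase $f$, and (a) follows.

(b) We write points as $x=(\xi,\eta)$ and proceed in five steps.

*Step 1: Parameters.* We choose, in this order, a large $\sigma$, a small $\nu\le1/\sigma$, a large $K$, and a small $\beta$. All four depend only on $c_1$ and $\tau$, and $\nu$ and $\beta$ are powers of $\tau$. Constants in $O(\cdot)$ depend only on $\tau$.

Let $h$ be the smallest integer power of $\tau$ with $h\ge5/(\nu\beta^3\kappa)$, and set

$$\mu=\frac m\nu,\qquad\delta=\sqrt{\frac{\mu\Theta}\beta},\qquad w=\frac{h\delta}2,\qquad W=w\left(1+\beta+\frac\beta\tau\right),\qquad L=\frac1{h\beta^3}.$$

For $C$ large enough, the hypotheses give

$$h\le\beta^3,\qquad\delta\le\beta^3,\qquad5L\le\nu\kappa. \tag{3.2}$$

We shall take $f=\mu F$. The run on $f$ coincides with the run on $F$ in which $d_0=-\mu\nabla F(x_0)$ and each $\theta_k$ is multiplied by $\mu$. From now on, $g_k$, $y_k$, $\rho_k$ and $\theta_k$ refer to this run on $F$. In particular,

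$$0<\theta_k\le\beta\delta^2. \tag{3.3}$$

Put $c_\tau=(1/\tau-1)/2$ and $t_0=2^{-N}c_\tau\beta w$. Choose a smooth function $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le L$ everywhere, $\psi''=L$ on $[t_0/2,w/2]$, and $\psi''=0$ on $[w,\infty)$. Then

$$0\le\psi'\le Lw\le\tfrac12,\qquad\psi(t)\ge Lt^2/8\quad\text{for }t_0\le t\le w/2. \tag{3.4}$$

Define $V(x)=\psi(\eta-W\xi)+\psi(-\eta-W\xi)$. This function is convex, $\nabla^2V\preceq4LI$, and $V$ and $\nabla V$ vanish on the cone $|\eta|\le W\xi$.

*Step 2: The first two iterations.* Fix a smooth even function $q$ with $0\le q''\le1$, $q(t)=t^2/2$ for $|t|\le5/4$, and $q''(t)=0$ for $|t|\ge3/2$. Fix a smooth convex function $R$ with $R=0$ on $(-\infty,0]$ and $R'=1$ on $[1,\infty)$. Put

$$x_2=(1,-w),\qquad p=x_2+\sigma(-\delta,1),\qquad x_1=x_2+p,$$

$$B(x)=\tfrac\nu2\|x\|^2+(1-\nu)\big(q(\xi)+q(\eta)\big)+V(x),\qquad v=p-\nabla B(x_1),$$

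$$F_0(x)=B(x)+R(v^Tx-2\sigma)+KR(-\eta-2).$$

We may assume $\sigma\delta\le1/2$. Each of $p$, $x_1$ and $v$ is then $(0,\sigma)+O(1)$. For large $\sigma$, the following statements hold.

- On the square $S=[-5/4,5/4]^2$, both terms containing $R$ vanish, so $F_0=\frac12\|x\|^2+V$.
- On the ray $x_1+\ell p$, $\ell\ge0$, we have $\xi,\eta\ge3/2$, $\eta-W\xi\ge w$, and $v^Tx\ge2\sigma+1$. So $\nabla F_0(x)-\nu x$ is constant there, and $\nabla F_0(x_1+\ell p)=(1+\nu\ell)p$.
- We have $F_0(x_1)-F_0(x_2)\ge\sigma^2-O(\sigma)\ge c_1\|p\|^2$.
- Every point $x_1-\ell p$ with $\ell\ge1/\tau$ has $\eta\le-4$, so $F_0\ge K$ there.

Let $T=1/(1-\tau)$, and let $t$ be the largest of $\mu,\mu\tau,\mu\tau^2,\dots$ that is at most $T/\tau$. Choose $\nu$ so that $\nu T/\tau\le(1-c_1)/2$, and define

$$x_0=x_1+\frac t{1-\nu t}\,p.$$

Then $g_0=p/(1-\nu t)$ and $x_0-tg_0=x_1$. Both $F_0(x_0)$ and $\|g_0\|$ are bounded in terms of $\sigma$ and $\tau$ alone. Choose $K$ larger than this bound.

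The step from $x_0$ to $x_1$ decreases $F_0$ by $t(1-\nu t/2)\|g_0\|^2$, so it satisfies (1.3). If there are earlier trials, then $t>T$. These trials have the form $x_1-\ell p$ with $\ell\ge(1/\tau-1)T=1/\tau$, and they are rejected.

Next, $y_0=\nu s_0$ is parallel to $g_1=p$. Hence $d_1=-p/\nu$ for every value of $\theta_0$. By the last two statements above, backtracking returns $\alpha_1=\nu$, and the next iterate is $x_2$. Thus

$$g_2=x_2,\qquad y_1=\sigma(\delta,-1),\qquad|\rho_1-1|=\frac{\delta+w}{\sigma(1+\delta^2)}\le\delta. \tag{3.5}$$

*Step 3: The remaining iterates.* We now prescribe points and gradients, and assign the value $\|x_j\|^2/2$ to each $x_j$ with $j\ge2$. The scaling rule is applied to these data as they are produced. Step 4 will realize the data by a function.

For even $k\ge2$, put $\epsilon_k=(-1)^{k/2}$ and $b_k=(w+|\eta_k|/\xi_k)/h$. We maintain the conditions

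$$\begin{gathered}0<\xi_k\le1,\qquad w\le\epsilon_k\eta_k/\xi_k\le W,\\ g_k=x_k+(\phi_k,0)\quad\text{with}\quad0\le\phi_k\le3\beta h\delta^2\xi_k,\\ y_{k-1}\text{ is a nonzero multiple of }(b_k,\epsilon_k),\qquad|\rho_{k-1}-1|\le\delta.\end{gathered} \tag{3.6}$$

They hold for $k=2$ by (3.5). Assume them for some even $k\le N$. The two signs are symmetric, so take $\epsilon_k=-1$. Note that $b_k=\delta(1+O(\beta))$.

We use one computation twice. Suppose that $g=\xi_k(1+O(\delta^2),\,O(h\delta))$, that $y$ is parallel to $u=(-b,1)$ with $b=\delta(1+O(\beta))$, and that $|\rho-1|\le\delta$. By (3.2), $u^Tg=-b\xi_k(1+O(\beta^3))$. With (3.3), this gives

$$d=-\theta g-\frac{\rho-\theta}{1+b^2}(u^Tg)\,u=\xi_k\Big(-\delta^2(1+O(\beta)),\ b\,(1+O(\beta^3))\Big). \tag{3.7}$$

For the long step, set $x_{k+1}=x_k+hd_k$ and $g_{k+1}=x_{k+1}$. Since $hb_k\xi_k=w\xi_k-\eta_k$, formula (3.7) yields

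$$\xi_{k+1}=\xi_k\big(1-h\delta^2(1+O(\beta))\big),\qquad\eta_{k+1}=w\xi_k(1+O(\beta^3)). \tag{3.8}$$

The vector $y_k=s_k-(\phi_k,0)$ is parallel to $(-b,1)$ for some $b=\delta(1+O(\beta))$. The vectors $s_k$ and $y_k$ have the same second coordinate, and their first coordinates are $O(\delta)$ times it. Hence $\rho_k=1+O(\delta^2)$, and (3.7) applies to $d_{k+1}$.

For the short step, set $x_{k+2}=x_{k+1}+\beta hd_{k+1}$. Then

$$\xi_{k+2}=\xi_{k+1}-\beta h\delta^2\xi_k(1+O(\beta)),\qquad\eta_{k+2}=w\xi_k\big(1+2\beta+O(\beta^2)\big). \tag{3.9}$$

Because $2<1+1/\tau$, both new points lie in the cone, and $w\le\eta_{k+2}/\xi_{k+2}\le W$ for small $\beta$. Write $s_{k+1}=(s',s'')$, and define $g_{k+2}=x_{k+2}+(\phi_{k+2},0)$ with

$$\phi_{k+2}=b_{k+2}s''-s'=2\beta h\delta^2\xi_k(1+O(\beta)).$$

Then $y_{k+1}=s''(b_{k+2},1)$, and $\rho_{k+1}=1+O(\delta^2)$ as before. This proves (3.6) for $k+2$. All estimates used only the explicit bounds (3.2), (3.3) and (3.6), so their constants do not depend on $k$.

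*Step 4: The function.* Fix a smooth function $\zeta$ that is supported in $[-1,1]$ and equals $1$ near $0$. For even $k$ with $4\le k\le N+2$, put

$$P_k(x)=\phi_k(\xi-\xi_k)\,\zeta\!\left(\frac{\xi-\xi_k}{\ell_k}\right)\zeta\!\left(\frac{\eta-\eta_k}{\ell_k'}\right),\qquad\ell_k=\frac{h\delta^2\xi_k}4,\quad\ell'_k=\frac{\beta h\delta\xi_k}2.$$

Let $F=F_0+\sum_kP_k$. By (3.8) and (3.9), the sequence $(\xi_j)_{j\ge2}$ decreases. The differences $\xi_{k-2}-\xi_k$ and $\xi_k-\xi_{k+1}$, where defined, equal $4\ell_k(1+O(\beta))$. Also, $|\eta_k-\eta_{k-1}|=2\ell'_k(1+O(\beta))$. Hence the supports of the $P_k$ are disjoint subsets of $S\setminus\{0\}$, and the support of $P_k$ contains no iterate other than $x_k$.

Since $P_k(x_k)=0$ and $\nabla P_k(x_k)=(\phi_k,0)$, the function $F$ has all the prescribed values and gradients. The two iterations of Step 2 are unaffected.

The second derivatives of $P_k$ are

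$$O(\phi_k/\ell_k)=O(\beta),\qquad O(\phi_k/\ell_k')=O(\delta),\qquad O\big(\phi_k\ell_k/(\ell_k')^2\big)=O(\delta^2/\beta).$$

So $\|\nabla^2P_k\|\le1/2$ for small $\beta$. As $\nabla^2(F_0-V)$ equals $I$ on $S$ and is at least $\nu I$ everywhere, we obtain $\nabla^2(F-V)\succeq\nu I$. This Hessian is also bounded above in terms of $\sigma$ and $K$, hence by $LI$ for small $\beta$. Therefore $\nu I\preceq\nabla^2F\preceq5LI$, and (3.2) gives $f=\mu F\in\mathcal F_{m,M}$. Its minimizer is $0$, and $f^*=0$.

*Step 5: The line search.* Let $k\le N$ be even, and again take $\epsilon_k=-1$. Let $j\in\{k,k+1\}$, and put $h_k=h$ and $h_{k+1}=\beta h$. By (3.7), both $g_j^Ts_j$ and

$$F(x_{j+1})-F(x_j)=(x_j+s_j/2)^Ts_j$$

equal $-h_j\delta^2\xi_k^2(1+O(\beta))$. Thus $h_j$ satisfies (1.3) for small $\beta$.

Consider the preceding trial point $\tilde x=x_j+s_j/\tau$. Its first coordinate is at most $\xi_k$. Its second coordinate is

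$$w\xi_k\big(2/\tau-1+O(\beta)\big)\quad\text{if }j=k,\qquad w\xi_k\big(1+2\beta/\tau+O(\beta^2)\big)\quad\text{if }j=k+1.$$

In both cases $\tilde\eta-W\tilde\xi\ge c_\tau\beta w\xi_k$. This last number lies in $[t_0,w/2]$, because $2^{-N}\le\xi_k\le1$. By (3.4),

$$V(\tilde x)\ge\frac L8(c_\tau\beta w\xi_k)^2=\frac{c_\tau^2}{32\beta}\,h\delta^2\xi_k^2>\frac{|g_j^Ts_j|}\tau$$

for small $\beta$. Convexity of $F-V$ now gives

$$F(\tilde x)\ge F(x_j)+g_j^Ts_j/\tau+V(\tilde x)>F(x_j).$$

So $h_j/\tau$ is rejected. The step lengths satisfying (1.3) form an interval containing $0$, so all larger trials are rejected too. Since $h_j$ is a power of $\tau$, we conclude that $\alpha_j=h_j$.

The algorithm therefore generates the prescribed points. For $2\le j\le N$,

$$\|g_j\|\ge\xi_j,\qquad F(x_j)\ge\xi_j^2/2,\qquad\xi_j\ge(1-2h\delta^2)^j\ge e^{-4jh\delta^2}.$$

For $j=0,1$ we have $\|g_j\|\ge1$ and $F(x_j)\ge1/2$. Finally, $F(x_0)$ and $\|g_0\|$ are at most $K$, while $h\le5/(\tau\nu\beta^3\kappa)$ and $\delta^2=m\Theta/(\nu\beta)$. These bounds prove (b) for large $C$. □

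**Corollary 3.1** *Let $m\le1/C$, $M\ge Cm$, $0<\varepsilon\le C^{-2}$, and $n\ge2$. In the worst case over $f\in\mathcal F_{m,M}$ and $x_0$, the numbers of iterations and of function evaluations that QNWS1 needs to reach $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ are, respectively,*

$$\frac M{m^2}\ln\frac1\varepsilon\qquad\text{and}\qquad\frac M{m^2}\,\ln\frac Mm\,\ln\frac1\varepsilon,$$

*up to factors bounded above and below by positive constants depending only on $c_1$ and $\tau$.*

*Proof* For the iterations, use Theorem 3.1 with $\chi=1/m$, $\Theta=1$ and $N$ large. Iteration $k$ uses $1+\log_{1/\tau}(1/\alpha_k)$ function evaluations. Since $H_k\preceq m^{-1}I$, Lemma 3.1 gives $\alpha_k\ge c_0/\kappa$ on every run. On the run of Theorem 3.1(b), $\alpha_k\le C/\kappa$ for $2\le k\le N$. □

By Lemma 3.1, steepest descent with the same line search needs $O(m^{-1}\max(1,M)\ln(1/\varepsilon))$ iterations. For $M=1$ this is $O(\kappa\ln(1/\varepsilon))$, against $\kappa^2\ln(1/\varepsilon)$ for QNWS1.

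We turn to QNWS2. An indefinite matrix does not by itself make the method fail, because the gradient must also point in an unfavorable direction. The next lemma shows that such a state can be reached from $H_0=I$ without widening the interval $[m,M]$.

**Lemma 3.2** *Let $c_1\le1/2$. Let $A$ be a symmetric $2\times2$ matrix with eigenvalues $m<M$, and let $\bar e$ be a unit vector such that $r=\|A\bar e\|$ satisfies $m<r<\min(M,1/2)$. There is $\varrho>0$ with the following property. For every unit vector $e$ and number $t$ with $\|e-\bar e\|+|t-r|<\varrho$, there are $f\in\mathcal F_{m,M}\cap C^\infty(\mathbb R^2)$ and $x_0$ such that*

1. *$f(x)=\frac12x^TAx-te^Tx$ on the discs of radius $\varrho$ about $0$ and $e$;*
2. *QNWS2 generates $x_1=0$ and $x_2=e$, with $H_1\succ0$, $\alpha_0=\alpha_1=1$, and strict inequality in (1.3).*

*Proof* Write $A=mI+(M-m)vv^T$, where $\|v\|=1$ and $0<v^T\bar e<1$. Put $\ell=t/(1-t)$, $x_0=-\ell e$, and $\vartheta=(t-m)/(M-m)\in(0,1)$. For small $b>0$, define

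$$u=\vartheta x_0+bv,\qquad z=x_0-u,\qquad\Omega=\{x:v^Tx\le-b\}\cap\{x:u^T(x-z)\le0\}.$$

The function $\Psi_0=\frac12\operatorname{dist}(\cdot,\Omega)^2$ is convex and has a $1$-Lipschitz gradient.

The projection of $x_0$ onto the second half-plane is $z$. It lies strictly inside the first, because $v^Tz=(1-\vartheta)v^Tx_0-b<-b$. So $\Psi_0$ is quadratic near $x_0$, and $\nabla\Psi_0(x_0)=u$.

For $j=0,1$, the projection of $je$ onto the first half-plane is $z_j=je-(jv^Te+b)v$. At $b=0$,

$$u^T(z_j-z)=-\vartheta\ell\left[j\big(1-(v^Te)^2\big)+(1-\vartheta)\ell\right]<0.$$

For small $b$, the point $z_j$ therefore lies strictly inside the second half-plane. So $\Psi_0=\frac12(v^Tx+b)^2$ near $0$ and near $e$. All these inequalities are strict, so $b$ and the radii of the three neighborhoods can be fixed uniformly for $(e,t)$ near $(\bar e,r)$.

Convolve $\Psi_0$ with a smooth radial probability density of small support. This changes a quadratic only by a constant. After subtracting $bv^Tx$ and a constant, we obtain a smooth $\Psi$ with $0\preceq\nabla^2\Psi\preceq I$ and $\nabla\Psi(x_0)=\vartheta x_0$, which equals $\frac12(v^Tx)^2$ near $0$ and $e$. The function

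$$f(x)=\tfrac m2\|x\|^2-te^Tx+(M-m)\Psi(x)$$

belongs to $\mathcal F_{m,M}$ and satisfies part 1.

We have $g_0=tx_0-te=x_0$, so the first trial point is $0$. By convexity and $t<1/2$,

$$f(x_0)-f(0)\ge t\ell=(1-t)\|g_0\|^2>c_1\|g_0\|^2.$$

Thus $x_1=0$, $g_1=-te$, and $y_0=ts_0$. Formula (2.2) gives $H_1=I+(1/t-1)ee^T\succ0$ and $d_1=e$. Since $\bar e^TA\bar e<r$, we may assume $e^TAe<t$. Then $f(0)-f(e)=t-\frac12e^TAe>c_1t$, so $x_2=e$. □

**Theorem 3.2** *Let $0<m\le M$ and $c_1,\tau\in(0,1)$.*

(a) *If $M<M_*(m)$, then QNWS2 is well defined and converges linearly to the minimizer for every $f\in\mathcal F_{m,M}$ and every $x_0$.*

(b) *If $M\ge M_*(m)$ and $c_1\le1/2$, there are $f\in\mathcal F_{m,M}\cap C^\infty(\mathbb R^2)$ and $x_0$ such that $H_k\succ0$ and $\alpha_k=1$ for all $k$, but $x_k$ converges to a point $\bar x$ with $\nabla f(\bar x)\ne0$.*

(c) *If $M>M_*(m)$ and $c_1\le1/2$, there are $f\in\mathcal F_{m,M}\cap C^\infty(\mathbb R^2)$ and a nonempty open set of starting points for which $g_2^Td_2>0$ and the line search does not terminate.*

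*Proof* (a) If $a\ge1$, the eigenvalues of (2.2) lie in $[1/M,1]$. If $a<1$, then by (2.3) and (2.4) they lie between $\min_{[m,M]}D_M/(2M^2)$ and $1+2/m$. The lower bound is positive by Lemma 2.1, so Lemma 3.1 applies with bounds independent of $k$.

(c) Let $A$ be symmetric with eigenvalues $m$ and $M$, and choose a unit vector $e$ with $\|Ae\|=r_*$. Apply Lemma 3.2 with $\bar e=e$ and $t=r_*$. Then $s_1=e$, $y_1=Ae$, and

$$g_2=Ae-r_*e=r_*(\hat y_1-\hat s_1)\ne0.$$

Equality holds in (2.3), so $a-\varphi(r_*)=D_M(r_*)<0$. By (2.4), $g_2$ is an eigenvector of $H_2$ with a negative eigenvalue. Hence $g_2^Td_2>0$, and by convexity no positive step length satisfies (1.3). The relevant inequalities are strict and (2.2) is continuous, so the same happens for all nearby starting points.

(b) The class grows with $M$, so we may assume $M=M_*$. Let $A$ be symmetric with eigenvalues $m$ and $M$, and let $\bar e$ be a unit vector with $\|A\bar e\|=r_*$. Choose orthonormal coordinates in which

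$$\bar e=(-\sin\beta,\cos\beta),\qquad A\bar e=r_*(\sin\beta,\cos\beta),\qquad0<\beta<\pi/4.$$

*Step 1: One iteration near a singular update.* For a unit vector $e$ near $\bar e$, consider the matrix (2.2) formed from the pair $(e,Ae)$. Its eigenvector $Ae/\|Ae\|-e$ has the polar angle

$$\omega=\tfrac12(\arg e+\arg Ae)-\tfrac\pi2.$$

Since $\det A>0$, the angle $\arg Ae$ increases with $\arg e$. So $\omega$ is a smooth local parameter, equal to $0$ at $\bar e$. Write $e(\omega)$ for the vector, $H(\omega)$ for the matrix, and $\lambda(\omega)<\Lambda(\omega)$ for its eigenvalues. Put $v(\omega)=(\cos\omega,\sin\omega)$.

By (2.3) and (2.4), $\lambda(\omega)$ has the sign of $D_M(\|Ae(\omega)\|)$. Lemma 2.1 gives $\lambda\ge0$ and $\lambda(0)=0$, and hence $\lambda'(0)=0$. The zero is isolated, because $(1+r)D_M(r)$ is a cubic and $\|Ae\|$ takes each value at most four times on the unit circle. Thus $H(\omega)\succ0$ for small $\omega\neq0$.

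With $v$, $\lambda$ and $\Lambda$ evaluated at $\omega$, define the smooth functions

$$p(\omega,\omega')=-\Big(vv^T+\frac\lambda\Lambda(I-vv^T)\Big)e(\omega'),\qquad p^+(\omega,\omega')=p(\omega,\omega')+\lambda Ae(\omega').$$

Then

$$-H(\omega)\,p(\omega,\omega')=\lambda(\omega)\,e(\omega'). \tag{3.10}$$

So, on a quadratic with Hessian $A$, a unit step with matrix $H(\omega)$ takes the gradient $p$ to the gradient $p^+$. If $\omega\ne0$, the next matrix is $H(\omega')$.

Let $\Gamma$ and $\Gamma^+$ be the polar angles of $p$ and $p^+$. At $(0,0)$ both vectors equal $(\sin\beta,0)$. The vector $p$ is a positive multiple of $v(\omega)$ plus $\lambda(\omega)$ times a smooth vector. Therefore

$$\Gamma=\omega+\lambda(\omega)E,\qquad\Gamma^+=\Gamma+\lambda(\omega)E^+,$$

where $E$ and $E^+$ are smooth and $E^+(0,0)=r_*\cot\beta>0$. Consequently there are $\epsilon_0,c>0$ such that, for $\omega,\omega'\in[-\epsilon_0,0]$,

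$$\Gamma(0,\omega')=0,\qquad\frac{\partial\Gamma}{\partial\omega}\ge\frac12,\qquad\text{and}\qquad\Gamma+c\lambda(\omega)\le\Gamma^+<0\ \text{ if }\omega<0. \tag{3.11}$$

*Step 2: An infinite orbit.* Fix $0<\epsilon\le\epsilon_0$. Let $X$ be the set of sequences $(\omega_k)_{k\ge2}$ in $[-\epsilon,0]$, with the product topology. Given such a sequence, put $\gamma_2=-\epsilon/2$, and define $\tilde\omega_k$ and $\gamma_{k+1}$ recursively by

$$\Gamma(\tilde\omega_k,\omega_{k+1})=\gamma_k,\qquad\gamma_{k+1}=\Gamma^+(\tilde\omega_k,\omega_{k+1}).$$

If $\gamma_k\in[-\epsilon/2,0)$, then by (3.11) the first equation has a unique solution $\tilde\omega_k\in[-\epsilon,0)$, and $\gamma_k<\gamma_{k+1}<0$. So the recursion is well defined.

Each $\tilde\omega_k$ depends continuously on finitely many coordinates of the given sequence. We thus have a continuous map of the compact convex set $X$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. For this sequence, all $\omega_k$ are negative, and

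$$\Gamma(\omega_k,\omega_{k+1})=\gamma_k,\qquad\Gamma^+(\omega_k,\omega_{k+1})=\gamma_{k+1},\qquad\sum_{k\ge2}\lambda(\omega_k)\le\frac\epsilon{2c}. \tag{3.12}$$

The last inequality follows by summing $c\lambda(\omega_k)\le\gamma_{k+1}-\gamma_k$.

*Step 3: Realizing the orbit.* Put $e=e(\omega_2)$. The polar angle of

$$A\bar e-t\bar e=\big((r_*+t)\sin\beta,\ (r_*-t)\cos\beta\big)$$

vanishes at $t=r_*$ and has a nonzero derivative there. By the implicit function theorem, for small $\epsilon$ there is $t=r_*+O(\epsilon)$ such that $Ae-te$ has the polar angle $\gamma_2$. Lemma 3.2 supplies $f$ and $x_0$ with $x_2=e$, $H_2=H(\omega_2)$, and $g_2=Ae-te$.

Continue for the moment with unit steps on the quadratic $Q(x)=\frac12x^TAx-te^Tx$. By (3.10), (3.12) and induction, there are numbers $\sigma_k>0$ such that

$$H_k=H(\omega_k)\succ0,\qquad g_k=\sigma_kp(\omega_k,\omega_{k+1}),\qquad s_k=\sigma_k\lambda(\omega_k)e(\omega_{k+1})$$

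for all $k\ge2$. As $\|p\|$ is bounded away from zero, there is a constant $C'$, independent of $k$ and $\epsilon$, with

$$\|s_k\|\le C'\lambda(\omega_k)\|g_k\|,\qquad\|g_{k+1}\|\le\big(1+C'M\lambda(\omega_k)\big)\|g_k\|.$$

By (3.12), the gradients are bounded and $\sum_{k\ge2}\|s_k\|=O(\epsilon)$. So the iterates converge. For small $\epsilon$ they remain in the disc of radius $\varrho$ about $e$, where $f=Q$.

Uniformly in $k\ge2$, we have $g_k=(2r_*\sin\beta,0)+O(\epsilon)$ and $s_k/\|s_k\|=\bar e+O(\epsilon)$. The limiting gradient is therefore nonzero, and $g_k^Ts_k\le-r_*\sin^2\beta\,\|s_k\|$. Since $\|s_k\|=O(\epsilon)$,

$$f(x_k+s_k)-f(x_k)\le g_k^Ts_k+\tfrac M2\|s_k\|^2\le c_1g_k^Ts_k$$

for small $\epsilon$. Every unit step is accepted, so this orbit is the run of QNWS2 on $f$. □

In part (b), a restart triggered by a nondescent direction, by loss of positive-definiteness, or by a small $\alpha_k$ is never activated. A fixed gradient tolerance does not help either. Replacing $f(x)$ by $\sigma^2f(x/\sigma)$ and $x_0$ by $\sigma x_0$ preserves the class and multiplies all iterates and gradients by $\sigma$.

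## 4 Numerical examples

The threshold is reached by well-conditioned problems. For $m=1/10$, taking $r=1/5$ in (2.6) gives $\varphi(r)=2/15$ and $M_*\le4/5$. Thus QNWS2 can converge to a nonstationary point of a function with $0.1I\preceq\nabla^2f\preceq0.8I$. For $m=1/100$, taking $r=1/80$ gives $M_*<0.016$, so a condition number of $1.6$ suffices.

Breakdown also occurs on a quadratic. Take $c_1=0.3$ and $\tau=1/2$, as in the experiments of [11], and let

$$f(\xi,\eta)=\tfrac1{40}\xi^2+\tfrac12\xi\eta+3\eta^2-\xi,\qquad x_0=(0,0).$$

The Hessian has positive trace and determinant $1/20$, so $f$ is strongly convex. The unit step to $x_1=(1,0)$ decreases $f$ by $39/40$ and is accepted. Then $y_0=(1/20,1/2)$ and $g_1=(-19/20,1/2)$, and (2.2) gives

$$H_1=\frac1{51}\begin{pmatrix}70&95\\95&51\end{pmatrix},\qquad d_1=\left(\frac{19}{51},\frac{259}{204}\right),\qquad g_1^Td_1=\frac{191}{680}>0.$$

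No positive step length satisfies (1.3) at the second iteration.

## 5 Conclusion

For small $m$ and large $M/m$, the convergence theorem for QNWS1 can be strengthened to a complexity bound of order $(M/m^2)\ln(1/\varepsilon)$, and no further. For $c_1\le1/2$, the convergence theorem for QNWS2 holds on $\mathcal F_{m,M}$ exactly when $M<M_*(m)$.

Both limitations come from the cap $\theta_k\le1$. Without it, the two updates become the Barzilai–Borwein multiples of the identity, and Lemma 3.1 gives $O(\kappa\ln(1/\varepsilon))$ iterations for both. By Theorem 3.1, for large $\kappa$ a scaling rule for (2.1) can achieve this order only if it allows values of $\theta_k$ of order $1/m$.

Our lower bound concerns Armijo backtracking, and its function depends on the number of iterations considered. We have not determined the convergence region of QNWS2 for $c_1>1/2$, or its sharp rate as $M$ approaches $M_*(m)$ from below.

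## References

1. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pac. J. Math. **16**, 1–3 (1966)
2. Asl, A., Overton, M.L.: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. IMA J. Numer. Anal. **41**, 1–27 (2021)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
4. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
5. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
6. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
7. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185–1199 (2017)
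8. Dennis, J.E., Wolkowicz, H.: Sizing and least-change secant methods. SIAM J. Numer. Anal. **30**, 1291–1314 (1993)
9. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
10. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complex. **39**, 1–16 (2017)
11. Lim, K.H., Leong, W.J.: Memoryless quasi-Newton-type methods via some weak secant relations for large-scale unconstrained optimization. J. Inequal. Appl. **2024**, 155 (2024)
12. Liu, B., Wang, Z., Wen, Z., Zhang, L., Yuan, Y.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis. Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
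15. Rodomanov, A.: Global complexity analysis of BFGS. arXiv:2404.15051 (2024)
16. Yang, S., Yuan, Y.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
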